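# Borrowing Strength Across Quantile Levels Without Assuming Homogeneity: A √n Threshold for Bounded Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when modelling all quantile levels jointly improves estimation at one level. The conditional quantiles are assumed to be exactly linear on a known covariate support, and the conditional densities are controlled uniformly in the covariates. Slopes may vary with the level. For every nondegenerate sub-Gaussian design in $\mathbb R^p$, we show that the set of possible interquantile differences has Gaussian width $O(\log^2 p)$ per unit of interquantile range. This has two consequences for designs that also have bounded coordinates. First, for isotropic designs and near a smooth location model, the minimax constant changes at $p\approx\sqrt n$. It is the variance of a sample quantile when $1\ll p\ll\sqrt n$, and the inverse Fisher information, at every fixed level, when $\sqrt n\ll p\ll n$. Second, for $s$-sparse slopes and exponential-type tails, the minimax squared error at level $\tau\le1/2$ is $s/n+\min\{s/(n\tau),(n\tau)^{-1/2}\}$, up to logarithmic factors and whenever this is small. Linearity at level $\tau$ alone permits nothing better than $s/(n\tau)\wedge1$, up to a logarithm.

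*Key words and phrases:* Adaptive estimation, fused lasso, Gaussian width, high dimensional data, minimax rate, quantile regression.

## 1 Introduction

Quantile regression is usually fitted at several levels, and many methods share information between them. Composite and L-estimators are efficient, or nearly so, when the slopes do not depend on the level (Portnoy and Koenker (1989), Zou and Yuan (2008), Zhao and Xiao (2014)). Jiang, Wang and Bondell (2013) penalize differences between neighbouring levels. Park, He and Zhou (2017) do so in high dimensions, with a Dantzig-type estimator. They obtain stable selected models, but their error bound, $(s\log p/n)^{1/2}$, is the one already known for separate fits (Belloni and Chernozhukov (2011)). It remains to ask whether the other levels improve accuracy when no common slopes are assumed.

Our starting point is the appendix of Park, He and Zhou (2017), which examines interquantile differences in location scale and random coefficient models with nonnegative covariates. In those examples the differences, weighted by the covariates, add up to a conditional interquantile range. A lower bound on the density therefore limits their total size, in any dimension. We show that a limit of this kind holds for every nondegenerate sub-Gaussian design, and we find its statistical value.

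Theorem 1 bounds the size of the set of interquantile differences. Theorem 2 gives minimax rates, up to logarithms, under exponential-type tails. At tail levels joint estimation can gain a power of $n$. Theorem 3 shows that, for $\sqrt n\ll p\ll n$ and regular conditional densities, each quantile coefficient can be estimated as accurately as if the whole conditional law were known up to a linear shift. Theorem 4 shows that, near a location model with bounded isotropic covariates, no gain is possible for $p\ll\sqrt n$. Both have sparse versions. The gains require linearity on the entire support, and our estimators use that support. Section 5.1 discusses this restriction.

The closest statistical work concerns noncrossing. On a box, noncrossing is an $\ell_1$-type constraint on interquantile differences (Bondell, Reich and Wang (2010)). Szendrei, Bhattacharjee and Schaffer (2024) relate it to the fused lasso, and Yang and Tokdar (2017) parametrize noncrossing planes on general convex domains. To our knowledge, these works do not establish gains in minimax risk.

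Theorem 1 is elementary for a box. For uniform laws on convex bodies it is an "M-estimate". Giannopoulos and Milman (2014) proved polynomial bounds in that setting, and Bizeul and Klartag (2025) proved polylogarithmic ones. Our designs need not be log-concave and may be discrete. The proof combines the argument behind Pisier's K-convexity inequality (Pisier (1989)) with the transport inequality of Talagrand (1996).

Section 2 gives the model and the estimators, and Section 3 the results. Section 4 concludes. All proofs are in the Appendix.

## 2 Model and Method

### 2.1 Model and conditions

Write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B$ for the unit ball. The Gaussian width of a set $T$ is $w(T)=E\sup_{v\in T}g^Tv$, where $g$ is standard normal. A centered vector $W$ is $\sigma$-sub-Gaussian if $E\exp(v^TW)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$.

We observe $n$ independent copies of $(z,y)\in\mathbb R^p\times\mathbb R$. Let $x=(1,z^T)^T$, let $\mathcal Z$ be the support of $z$, and fix $L\ge1$.

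**Condition 1.** The vector $z$ is centered and $L$-sub-Gaussian, and $E(v^Tz)^2\ge L^{-2}\|v\|^2$ for all $v$.

**Condition 2.** $|z_j|\le L$ for all $j$.

Condition 2 is used only for lower bounds. The linear quantile model is
$$Q(u\mid z)=x^T\beta(u)=a(u)+z^Tb(u)\qquad(0<u<1,\ z\in\mathcal Z).\tag{2.1}$$
Let $F$ and $f$ be the conditional distribution function and density, and put $\varphi(u\mid z)=f\{Q(u\mid z)\mid z\}$. We assume that $\varphi$ is positive and continuous in $u$, with $\partial_uQ=1/\varphi$.

For a given design law and a set $\mathcal F$ of such functions, let $\mathcal P(\mathcal F,s)$ consist of the laws satisfying (2.1) with $\varphi(\cdot\mid z)\in\mathcal F$ for all $z$ and $\|b(u)\|_0\le s$ for all $u$. The case $s=p$ imposes no sparsity. The larger class $\mathcal P_\tau(\mathcal F,s)$ requires linearity and sparsity only at $u=\tau$. Throughout,
$$d=s\log(ep/s).$$

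We use two kinds of sets $\mathcal F$. For $M\ge2$, the exponential-tail class is
$$\mathcal L_M=\{\varphi:\ M^{-1}u(1-u)\le\varphi(u)\le Mu(1-u)\}.$$
It contains the logistic and Laplace laws.

We call $\mathcal F$ *regular* if it is a nonempty compact subset of the Sobolev space $H_0^1[0,1]$ whose members are positive on $(0,1)$. Then $I(z)=\int_0^1\varphi'(u\mid z)^2du$ is the Fisher information for location of $f(\cdot\mid z)$. Location scale models with normal, logistic, Laplace or Student errors belong to regular classes if the scale stays in a compact subset of $(0,\infty)$.

The central object is the compact symmetric convex set
$$\mathcal K=\{v\in\mathbb R^p:\ |v^Tz|\le1\text{ for all }z\in\mathcal Z\}\subset L\mathbb B .$$
Suppose $0\le Q(u'\mid z)-Q(u\mid z)\le D$ on $\mathcal Z$. The mean of this difference, $a(u')-a(u)$, also lies in $[0,D]$. Hence
$$b(u')-b(u)\in D\mathcal K.\tag{2.2}$$

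### 2.2 A fused estimator

Let $\rho_u(t)=t(u-1\{t\le0\})$. The *separate fit* $\tilde\beta(u)$ minimizes $\sum_i\rho_u(y_i-a-z_i^Tb)$ subject to $\|b\|_0\le s$.

For the class $\mathcal L_M$ and $\tau\le1/2$, the *fused fit* computes $\tilde b(1/2)$ on half of the sample. On the other half it solves
$$\min_{a,b}\sum_i\rho_\tau(y_i-a-z_i^Tb)\quad\text{subject to}\quad b-\tilde b(1/2)\in D\mathcal K,\qquad D=M\log(1/\tau).\tag{2.3}$$

### 2.3 An efficient estimator

Let $\mathcal F$ be regular. Fix an even integer $N$ and $\alpha\in(0,1/4)$. Split the sample into three parts of size $\lfloor\alpha n\rfloor$ and a fourth of size $n_4$, and let $\mathbb E_j$ denote the average over part $j$. Put $\mathcal U=\{\tau\}\cup\{k/N:0<k<N\}$ and $h=(d/n)^{1/4}$.

**Step 1.** On part 1, compute $\tilde\beta(u)$ and $\tilde\beta(u\pm h)$ for $u\in\mathcal U$. Let $1/\hat\varphi_u(z)$ be $x^T\{\tilde\beta(u+h)-\tilde\beta(u-h)\}/(2h)$, clipped to $[\min_{\mathcal F}1/\varphi(u),\max_{\mathcal F}1/\varphi(u)]$. With $\hat\varphi_0=\hat\varphi_1=0$, set
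$$\hat\omega_k=N(2\hat\varphi_{k/N}-\hat\varphi_{(k-1)/N}-\hat\varphi_{(k+1)/N}),\qquad
\hat I=\sum_{k=1}^{N-1}\hat\omega_k\hat\varphi_{k/N}=N\sum_{k=1}^N(\hat\varphi_{k/N}-\hat\varphi_{(k-1)/N})^2 .$$
These are the classical optimal composite weights, allowed to depend on $z$.

**Step 2.** If $s=p$, let $\hat G=\mathbb E_2xx^T$ and $\hat J=\mathbb E_2\hat Ixx^T$. Otherwise use expectations under the design law in place of $\mathbb E_2$.

**Step 3.** For $u\in\mathcal U$, let
$$\bar\beta(u)=\tilde\beta(u)+\hat G^{-1}\mathbb E_3\big[x\,(u-1\{y\le x^T\tilde\beta(u)\})/\hat\varphi_u\big].$$
Let $\hat H_u$ be the Euclidean projection of $\bar\beta(u)-\bar\beta(\tau)$ onto $\mathbb R\times D\mathcal K$, where now $D=1+\max_{\mathcal F}\int_{\min\mathcal U}^{\max\mathcal U}du/\varphi(u)$.

**Step 4.** Let
$$\check\beta=\tilde\beta(\tau)+\hat J^{-1}\mathbb E_4\,x\hat\Psi,\qquad
\hat\Psi=\sum_{k=1}^{N-1}\hat\omega_k\big[k/N-1\{y\le x^T(\tilde\beta(\tau)+\hat H_{k/N})\}\big].$$
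If $s=p$, return $\check\beta$. Otherwise soft-threshold its slopes at $\lambda$, where $\lambda^2=2(1+\alpha)^2\hat\sigma^2\log(p/s)/n_4$ and $\hat\sigma^2=\max_j(\hat J^{-1})_{jj}$.

## 3 Theoretical Properties

### 3.1 The set of interquantile differences

**Theorem 1.** *Under Condition 1 there is a constant $C$, depending only on $L$, such that for all $r>0$,*
$$w(\mathcal K\cap r\mathbb B)\le C\log^2(e+r\sqrt p).$$
*In particular, $w(\mathcal K)\le C\log^2(ep)$.*

The unit ball has width about $\sqrt p$, and the $\ell_1$ ball about $(2\log p)^{1/2}$. Thus the differences in (2.2) lie in a set that is almost as small in width as an $\ell_1$ ball, whatever the shape of the support.

### 3.2 Minimax rates

Define
$$\overline R=\frac dn+\min\Big\{\frac d{n\tau},\frac{\log(1/\tau)\log^2(ep)}{\sqrt{n\tau}}\Big\},\qquad
\underline R=\frac sn+\min\Big\{\frac s{n\tau},\frac1{\sqrt{n\tau}}\Big\}.$$

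**Theorem 2.** *Suppose Condition 1 holds, $1\le s\le p$ and $1/n\le\tau\le1/2$.*

*(a) For every $\epsilon>0$ there is $C=C(L,M,\epsilon)$ such that, if $C\overline R\le1$, then*
$$\sup_{\mathcal P(\mathcal L_M,s)}\mathrm{pr}\{\|\hat\beta-\beta(\tau)\|^2>C\overline R\}\le\epsilon .$$
*Here $\hat\beta$ is the separate fit if the first entry of the minimum is the smaller, and the fused fit otherwise. The bound for the fused fit needs sparsity only at the median.*

*(b) If Condition 2 also holds, there is $c=c(L)>0$ such that every estimator satisfies*
$$\sup_{\mathcal P(\mathcal L_M,s)}\mathrm{pr}\{\|\hat\beta-\beta(\tau)\|^2\ge c\underline R\}\ge c.$$

*(c) Over $\mathcal P_\tau(\mathcal L_M,s)$, the bound in (b) holds with $\min\{s/(n\tau),1/\log(1/\tau)\}$ in place of $\underline R$.*

For example, let $s=n^{0.6}$ and $\tau=n^{-0.4}$, with $p$ polynomial in $n$. Under linearity at level $\tau$ alone, no estimator has a polynomial rate. Under (2.1), the minimax squared error is $n^{-0.3}$ up to logarithms.

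### 3.3 Efficiency at a fixed level

From now on $\tau\in(0,1)$, $L$ and $\mathcal F$ are fixed, while $p$, $s$ and the design law vary with $n$. Let
$$J=E\{I(z)xx^T\},\qquad J_\tau=\frac{E\{\varphi(\tau\mid z)^2xx^T\}}{\tau(1-\tau)} .$$
The matrix $J_\tau$ is the information in a single quantile restriction (Newey and Powell (1990)). The matrix $J$ is the information when the conditional law is known up to a shift $x^T\theta$. By the Cauchy–Schwarz inequality, $J\succeq J_\tau$.

**Theorem 3.** *Suppose Condition 1 holds, $\mathcal F$ is regular and $d=o(n)$. There are sequences $N\to\infty$ and $\alpha\to0$ for which the estimator of Section 2.3 has the following properties, uniformly over $\mathcal P(\mathcal F,s)$.*

*(a) If $s=p$ and $p/\sqrt n\to\infty$, then*
$$n\|\hat\beta-\beta(\tau)\|^2=\{1+o_P(1)\}\operatorname{tr}J^{-1}.$$
*No estimator has $n\|\hat\beta-\beta(\tau)\|^2\le(1-\epsilon)\operatorname{tr}J^{-1}$ with probability tending to one uniformly, for any $\epsilon>0$.*

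*(b) If the design law is known, $s/p\to0$ and $d/(\sqrt n\log^2p)\to\infty$, then*
$$n\|\hat b-b(\tau)\|^2\le\{2+o_P(1)\}\,s\log(p/s)\max_j(J^{-1})_{jj}.$$

*(c) If the lower bounds on $p$ and $d$ are replaced by $p\to\infty$, a variant that uses only the score at level $\tau$ satisfies the two displays with $J_\tau$ in place of $J$.*

For the converse, let $f_0$ be a positive $C^1$ density on $\mathbb R$ with finite Fisher information $I_0$. Let $Q_0$ be its quantile function, and put
$$\varphi_0=f_0\circ Q_0,\qquad v_\tau=\tau(1-\tau)/\varphi_0(\tau)^2.$$
For $0<\eta\le1/(2\max\varphi_0)$, let $\mathcal F_\eta$ consist of the functions with $1/\varphi=1/\varphi_0+v$, where $|v|\le\eta$, $|v'|\le\eta$ and $v'$ is $\eta$-Lipschitz. This class is regular by the Arzelà–Ascoli theorem.

**Theorem 4.** *Suppose Conditions 1 and 2 hold and $Ezz^T=\mathrm{Id}$. Fix $\eta$ and $\epsilon\in(0,1)$. In each of the following cases,*
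$$\liminf_{n\to\infty}\ \inf_{\hat b}\ \sup_{\mathcal P}\ \mathrm{pr}\{n\|\hat b-b(\tau)\|^2\ge(1-\epsilon)v_\tau m_n\}>0 .$$

*(a) $p=o(\sqrt n)$, $\mathcal P=\mathcal P(\mathcal F_\eta,p)$ and $m_n=p$.*

*(b) $p=o(n)$, $\mathcal P=\mathcal P_\tau(\mathcal F_\eta,p)$ and $m_n=p$.*

*(c) $s/p\to0$, $s^2\log(p/s)=o(n)$, $\mathcal P=\mathcal P(\mathcal F_\eta,s)$ and $m_n=2s\log(p/s)$.*

Let $c^*(\eta)$ be the infimum of the numbers $c$ for which some estimator has $n\|\hat\beta-\beta(\tau)\|^2\le cp$ with probability tending to one, uniformly over $\mathcal P(\mathcal F_\eta,p)$. As $\eta\to0$, the class $\mathcal F_\eta$ shrinks to $\varphi_0$ in $H^1_0$. For isotropic designs, $J$ and $J_\tau$ then approach $I_0\,\mathrm{Id}$ and $v_\tau^{-1}\mathrm{Id}$ in operator norm. Theorems 3 and 4 therefore give the following threshold.

**Corollary 1.** *Under the design conditions of Theorem 4,*
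$$\lim_{\eta\to0}c^*(\eta)=\begin{cases}v_\tau&\text{if }p\to\infty\text{ and }p=o(\sqrt n),\\ 1/I_0&\text{if }p/\sqrt n\to\infty\text{ and }p=o(n).\end{cases}$$

For normal errors, the ratio of the two constants is $\pi/2$ at the median, about 4.5 at $\tau=0.05$, and about 14 at $\tau=0.01$. By Theorem 4(b), the gain is due to linearity at the other levels.

## 4 Conclusion

For bounded sub-Gaussian designs, the linear quantile model allows differences of order one between levels, but only within a small set. Beyond dimension $\sqrt n$ these differences cost less to estimate than any single coefficient vector, and all levels can then be pooled. We have not determined the minimax constant when $p\asymp\sqrt n$, or the exact logarithmic factors in Theorems 1 and 2 and in the sparse threshold.

## 5 Appendix

### 5.1 Discussion of Main Theorems and Conditions

If $\mathcal Z=\mathbb R^p$, then $\mathcal K=\{0\}$ and the slopes are constant, as is well known. For bounded designs they need not be close to constant. With $z$ uniform on $[-1,1]^p$ and logistic $\varepsilon$, the model $y=z^Tb+(1+z_1/2)\varepsilon$ is covered by Theorems 2 and 3. No common-slope estimator is consistent at two different levels of this model.

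Bounded coordinates cannot replace sub-Gaussianity in Theorem 1. If $z$ is uniform on the rows of a Hadamard matrix and their negatives, then $z$ is isotropic and $|z_j|=1$. However, $\mathcal K$ is a rotation of $p^{-1/2}[-1,1]^p$, with width $(2p/\pi)^{1/2}$.

Exact linearity matters. The laws used to prove Theorem 4(b) satisfy (2.1) outside a set of covariates of probability at most $2\exp(-cn/p)$. The gain in Corollary 1 therefore disappears if exceptions of probability $\exp\{-o(n/p)\}$ are allowed. The results can thus also be read as measuring how restrictive (2.1) is in high dimensions.

### 5.2 Computation

Problem (2.3) and the projection in Step 3 are convex. The proofs use only (2.2) and the width bound. So $\mathcal K$ may be replaced by the corresponding set for any law that satisfies Condition 1 and is supported in the convex hull of $\mathcal Z$. If that hull is known to contain $[-c,c]^p$ for a fixed $c$, one may use $\{v:\|v\|_1\le1/c\}$. Then (2.3) is a linear program with a fused lasso constraint. For general $\mathcal Z$ we make no claim about running time.

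The separate fit is a linear program when $s=p$, and is combinatorial otherwise. As a pilot it enters only through its error bound, so any pilot of the same accuracy may replace it.

### 5.3 Lemmas and Proofs

The constants $c$ and $C$ may change from line to line. We use two theorems of Talagrand.

* **Transport** (Talagrand (1996)). A random vector $Y\in\mathbb R^k$ can be coupled with a standard normal $\gamma$ so that $E\|Y-\gamma\|^2\le2\,\mathrm{KL}(Y\,\|\,\gamma)$.
* **Comparison** (Vershynin (2018, Section 8.6)). If $W$ is $\sigma$-sub-Gaussian, then $E\sup_{v\in T}W^Tv\le C\sigma w(T)$, with $C$ absolute.

**Lemma 1.** *Suppose Condition 1 holds. Let $U$ be a $p\times k$ matrix with orthonormal columns, and put $\zeta=U^Tz$. Then $z$ can be coupled with a standard normal $\gamma\in\mathbb R^k$ so that $E\zeta^T\gamma\ge k/(8L^7)$.*

Lemma 1 says that every projection of the design is substantially correlated with some Gaussian vector.

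*Proof.* Let $t=1/(4L^5)$ and $Y=t\zeta+\gamma'$, where $\gamma'$ is an independent standard normal vector. Let $\zeta'$ be an independent copy of $\zeta$. Using sub-Gaussianity twice,
$$1+\chi^2(Y\,\|\,\gamma')=Ee^{t^2\zeta^T\zeta'}\le Ee^{L^2t^4\|\zeta\|^2/2}=Ee^{Lt^2\zeta^T\gamma'}\le Ee^{L^4t^4\|\gamma'\|^2/2}=(1-L^4t^4)^{-k/2}.$$
Hence $\mathrm{KL}\le\log(1+\chi^2)\le kL^4t^4$. By the transport inequality we can draw a standard normal $\gamma$, conditionally on $Y$, with $E\|Y-\gamma\|^2\le2kL^4t^4$. Since $k/L^2\le E\|\zeta\|^2\le kL^2$,
$$E\zeta^T\gamma=tE\|\zeta\|^2-E\zeta^T(Y-\gamma)\ge tk/L^2-\sqrt2\,kL^3t^2\ge k/(8L^7).\qquad\square$$

**Lemma 2.** *Suppose Condition 1 holds. Let $v:\mathbb R^p\to\mathcal K\cap r\mathbb B$ be measurable, let $g$ be standard normal, and put $A=E\{v(g)g^T\}$. For every coupling of $z$ and $g$,*
$$|Ez^TAg|\le4\lceil\log_2(2+Lr\sqrt p)\rceil .$$

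Lemma 2 is a localized form of Pisier's inequality.

*Proof.* Let $v=\sum_jv_j$ be the Hermite expansion of $v$, so that $v_1(g)=Ag$. Take a standard normal $g'$ independent of $(z,g)$. For $|t|\le1$, Mehler's formula gives
$$\Phi(t):=E\,z^Tv\big(tg+\sqrt{1-t^2}\,g'\big)=\sum_jc_jt^j,\qquad c_j=Ez^Tv_j(g).$$
The definition of $\mathcal K$ gives $|\Phi|\le1$, and the Cauchy–Schwarz inequality gives $|c_j|\le Lr\sqrt p$.

Let $q=\lceil\log_2(2+Lr\sqrt p)\rceil$. On $[-1/2,1/2]$ the terms of degree above $q$ contribute at most 1, so $|\sum_{j\le q}c_jt^j|\le2$ there. Bernstein's inequality states that a polynomial $P$ of degree at most $q$ satisfies $|P'(0)|\le(q/a)\max_{[-a,a]}|P|$. Therefore $|c_1|\le4q$. $\square$

**Lemma 3.** *Suppose Condition 1 holds, $Q(\tau\mid z)=x^T\beta(\tau)$, and for some $A\ge1$ and all $z$,*
$$f\{Q(\tau\mid z)+t\mid z\}\le A\tau e^{A|t|}\quad(t\in\mathbb R),\qquad f\{Q(\tau\mid z)+t\mid z\}\ge\tau/A\quad(|t|\le1/A).\tag{5.1}$$
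*Let $\mathcal D\subset\mathbb R^p$ be star-shaped about $0$, and fix $\beta_0=(a(\tau),b_0)$. Let $\hat\beta$ satisfy $\hat b-b_0\in\mathcal D$ and have empirical check loss no larger than that of $\beta_0$. There is $C=C(L,A)$ such that, whenever $C\|b_0-b(\tau)\|\le r\le1$,*
$$\mathrm{pr}(\|\hat\beta-\beta_0\|\ge r)\le C\,\frac{r+w(\mathcal D\cap r\mathbb B)}{r^2\sqrt{n\tau}} .$$

Lemma 3 is the usual localization bound, with the dependence on $\tau$ made explicit.

*Proof.* Put $\Delta=z^T\{b_0-b(\tau)\}$ and $e=y-x^T\beta_0$. By Knight's identity, whose integral term is nonnegative,
$$\rho_\tau(e-t)-\rho_\tau(e)\ge\ell(e,t):=-t(\tau-1\{e\le0\})+1\{|e|\le1\}\int_0^t(1\{e\le t'\}-1\{e\le0\})\,dt'.$$
Let $T=\{\delta\in\mathbb R\times\mathcal D:\|\delta\|=r\}$. If $\|\hat\beta-\beta_0\|\ge r$, convexity of the check loss gives some $\delta\in T$ with $\sum_i\ell(e_i,x_i^T\delta)\le0$.

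We first bound the mean. By (5.1) and sub-Gaussianity, the linear term has mean at most
$$A\tau E\big(|x^T\delta||\Delta|e^{A|\Delta|}\big)\le C\tau r\|b_0-b(\tau)\|$$
in absolute value. When $|\Delta|\le1/(2A)$, the integral term has conditional mean at least $\{\tau/(2A)\}\min\{|x^T\delta|,1/(2A)\}^2$. The Paley–Zygmund inequality gives $\mathrm{pr}\{|x^T\delta|\ge r/(2L)\}\ge c_0$. If the constant in the hypothesis on $r$ is large enough, then $\mathrm{pr}\{|\Delta|>1/(2A)\}\le c_0/2$ and the linear term is dominated. Thus
$$E\ell(e,x^T\delta)\ge c\tau r^2\qquad(\delta\in T).\tag{5.2}$$

Next we bound the fluctuation. The function $\ell(e,\cdot)$ vanishes at 0 and has Lipschitz constant at most $\tau+2\cdot1\{e\le1\}$. Let $S=\{i:e_i\le1\}$, and let $\xi_i$ be Rademacher signs. Symmetrization and contraction give
$$E\sup_{\delta\in T}\Big\{E\ell(e,x^T\delta)-\frac1n\sum_i\ell(e_i,x_i^T\delta)\Big\}\le\frac2nE\sup_{\delta\in T}\Big(\tau\sum_{i=1}^n\xi_ix_i+2\sum_{i\in S}\xi_ix_i\Big)^T\delta.\tag{5.3}$$
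By (5.1), $\mathrm{pr}(e\le1\mid z)\le C\tau e^{C|\Delta|}$. Also $\mathrm{pr}(e\le1)\ge\tau\,\mathrm{pr}(\Delta\ge-1)\ge\tau/2$. Hence $E|S|\le Cn\tau$. Given $S$, the vectors $z_i$ with $i\in S$ are independent, with density at most $Ce^{C|\Delta|}$ relative to the design law.

Applying the Cauchy–Schwarz inequality to their moments shows that each $\xi_ix_i$, $i\in S$, is conditionally $C$-sub-Gaussian. The comparison theorem, applied to the two sums separately, bounds (5.3) by $C(\tau/n)^{1/2}\{r+w(\mathcal D\cap r\mathbb B)\}$. Markov's inequality and (5.2) finish the proof. $\square$

**Lemma 4.** *Consider densities indexed by $\theta\in[-\vartheta,\vartheta]^m$, absolutely continuous in each coordinate of $\theta$, with Fisher information $\mathcal I(\theta)\preceq\Gamma$. Put $V=\operatorname{tr}(n\Gamma+\pi^2\vartheta^{-2}\mathrm{Id})^{-1}$. For $\epsilon\in(0,1)$, every estimator based on $n$ observations satisfies*
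$$\sup_\theta\mathrm{pr}_\theta\{\|\hat\theta-\theta\|^2>(1-\epsilon)V\}\ge\epsilon V/(4m\vartheta^2).$$

*Proof.* Projecting $\hat\theta$ onto the cube does not increase its loss, and bounds the loss by $4m\vartheta^2$. Use the prior $\prod_j\vartheta^{-1}\cos^2\{\pi\theta_j/(2\vartheta)\}$, whose information is $\pi^2\vartheta^{-2}\mathrm{Id}$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by $V$. The same risk is at most $(1-\epsilon)V$ plus $4m\vartheta^2$ times the supremum in the statement. $\square$

The lower bounds use the following family. Let $f_0$ be as in Section 3.3, and take $\kappa\in C_c^\infty(0,1)$ with $\kappa(\tau)=1$. Choose $t_0>0$ with $t_0\max|\varphi_0\kappa'|\le1/4$. Choose a smooth $\chi$ with $0\le\chi'\le1$, $|\chi|\le2t_0$, and $\chi(t)=t$ for $|t|\le t_0$. Define
$$Q_t(u)=Q_0(u)+t+\chi(t)\{\kappa(u)-1\},\qquad\text{so that}\qquad1/\varphi_t=1/\varphi_0+\chi(t)\kappa'.\tag{5.4}$$
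Then $Q_t(\tau)=Q_0(\tau)+t$ for all $t$, and $Q_t=Q_0+t\kappa$ for $|t|\le t_0$. Setting $t=z^T\theta$ gives a law that is linear at level $\tau$ with $b(\tau)=\theta$. It satisfies (2.1), with $b(u)=\kappa(u)\theta$, if $|z^T\theta|\le t_0$ on $\mathcal Z$.

Differentiating $F_t\{Q_t(u)\}=u$ gives $\partial_tF_t(y)=-(\varphi_t\,\partial_tQ_t)\{F_t(y)\}$. The score and the information for $t$ are therefore
$$\partial_t\log f_t(y)=-(\varphi_t\,\partial_tQ_t)'\{F_t(y)\},\qquad i(t)=\int_0^1\{(\varphi_t\,\partial_tQ_t)'(u)\}^2du.\tag{5.5}$$
The function $i$ is bounded and is continuous at 0. The information for $\theta$ is $\mathcal I(\theta)=E\{i(z^T\theta)zz^T\}$.

### 5.4 Proofs of Theorems

**Proof of Theorem 1.** Let $v(g)$ be a measurable maximizer of $g^Tv$ over $\mathcal K\cap r\mathbb B$. Write the singular value decomposition of $A=E\{v(g)g^T\}$ as $\sum_j\sigma_ju_j\tilde u_j^T$, with $\sigma_1\ge\sigma_2\ge\cdots$. Then
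$$w(\mathcal K\cap r\mathbb B)=\operatorname{tr}A\le\sum_k\sigma_k .$$
Bessel's inequality gives $\sum_k\sigma_k^2\le r^2$, so $\sigma_k\le r/\sqrt k$.

Fix $k$ with $\sigma_k>0$, and apply Lemma 1 with $U=(u_1,\ldots,u_k)$. Let $\gamma'_1,\ldots,\gamma_p'$ be standard normal variables, independent of each other and of $(z,\gamma)$. Put
$$g=\sum_{j\le k}\Big\{\frac{\sigma_k}{\sigma_j}\gamma_j+\Big(1-\frac{\sigma_k^2}{\sigma_j^2}\Big)^{1/2}\gamma_j'\Big\}\tilde u_j+\sum_{j>k}\gamma'_j\tilde u_j .$$
This vector is standard normal, and $Ez^TAg=\sigma_kE\zeta^T\gamma\ge k\sigma_k/(8L^7)$. By Lemma 2, $\sigma_k\le\Lambda/k$ with $\Lambda=C\log(e+r\sqrt p)$. Hence
$$\sum_k\sigma_k\le\sum_{k\le r^{-2}}\frac r{\sqrt k}+\sum_{r^{-2}<k\le p}\frac\Lambda k\le2+\Lambda\{1+\log_+(pr^2)\}.$$
Taking $r=L$ gives the bound on $w(\mathcal K)$. $\square$

**Proof of Theorem 2.** (a) In the class $\mathcal L_M$, the function $\log\{F(1-F)\}$ is $M$-Lipschitz in $y$. So (5.1) holds with $A=2eM$.

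Let $\mathcal D$ be the set of $2s$-sparse vectors, for which $w(\mathcal D\cap r\mathbb B)\le Cr\sqrt d$. Lemma 3 with $b_0=b(\tau)$ gives
$$\mathrm{pr}\{\|\tilde\beta(\tau)-\beta(\tau)\|\ge r\}\le Cr^{-1}\{d/(n\tau)\}^{1/2}\qquad(r\le1).\tag{5.6}$$
This proves the claim for the separate fit. It also shows that $\|\tilde b(1/2)-b(1/2)\|^2\le Cd/n$ with probability at least $1-\epsilon/2$.

Condition on a first half for which this bound holds, and put $b_0=\tilde b(1/2)+b(\tau)-b(1/2)$. We have
$$0\le Q(1/2\mid z)-Q(\tau\mid z)\le\int_\tau^{1/2}\frac{M\,du}{u(1-u)}\le D.$$
By (2.2), $b_0$ is feasible in (2.3), and so $\hat b-b_0\in2D\mathcal K$. Moreover $\|b_0-b(\tau)\|^2\le Cd/n$. Apply Lemma 3 and Theorem 1 with $\mathcal D=2D\mathcal K$ and
$$r^2=C'\{d/n+D\log^2(ep)/\sqrt{n\tau}\}.$$
For large $C'$ this gives $\|\hat\beta-\beta_0\|<r$ with probability at least $1-\epsilon/2$. The claim follows by the triangle inequality.

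(b) Let $f_0$ be logistic, so that $\varphi_0(u)=u(1-u)$. First consider the location models $Q_0(u)+z^T\theta$ with $\theta$ supported on the first $s$ coordinates. Their information is at most $C\,\mathrm{Id}$. Lemma 4 with $\vartheta=n^{-1/2}$ gives the lower bound $cs/n$.

Next use (5.4) with $\kappa(u)=\psi(\operatorname{logit}u-\operatorname{logit}\tau)$, where $\psi$ is a fixed smooth function supported in $[-1,1]$ with $\psi(0)=1$. Then $\varphi_0\kappa'=\psi'$. So $t_0$ can be an absolute constant, and $\varphi_t\in\mathcal L_2$ for all $t$.

The score in (5.5) is bounded by an absolute constant. For $|t|\le t_0$ it vanishes at levels $u>2e\tau$. Therefore
$$i(t)\le C\tau+C\,1\{|t|>t_0\}.\tag{5.7}$$
Let $\theta$ be supported on $m=\min\{s,\lfloor\sqrt{n\tau}\rfloor\}$ coordinates, with $\vartheta=t_0/(L\sqrt{n\tau})$. Condition 2 gives $|z^T\theta|\le t_0$. These laws thus lie in $\mathcal P(\mathcal L_M,s)$ and have information at most $C\tau\,\mathrm{Id}$. Lemma 4 gives the lower bound $cm/(n\tau)$. The larger of the two bounds is at least $c\underline R$.

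(c) Use the same family with $m=s$ and
$$\vartheta^2=\min\big[1/(n\tau),\ t_0^2/\{4L^2s\log(1/\tau)\}\big].$$
These laws lie in $\mathcal P_\tau(\mathcal L_M,s)$, and sub-Gaussianity gives $\mathrm{pr}(|z^T\theta|>t_0)\le2\tau^2$. By (5.7) and the Cauchy–Schwarz inequality, $\mathcal I(\theta)\preceq C\tau\,\mathrm{Id}$. Lemma 4 gives the lower bound $cs\vartheta^2$. $\square$

**Proof of Theorem 3.** We first keep $N$ and $\alpha$ fixed, and put $r_n=(d/n)^{1/2}$. Constants may depend on $L,\mathcal F,\tau,N,\alpha$. All stochastic orders are uniform over the design law and the model. Expectations and $L^2$ norms of estimated quantities refer to a fresh observation, given the parts of the sample already used.

*Pilots.* By compactness of $\mathcal F$, the densities $f=\varphi\circ F$ are uniformly bounded and uniformly equicontinuous. On compact sets of levels, (5.1) holds with a fixed $A$, and the functions $1/\varphi$ are equicontinuous.

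By (5.6), all pilots have error $O_P(r_n)$. Since $h\to0$ and $r_n/h\to0$, we get $\|\hat\varphi_u-\varphi(u\mid\cdot)\|_{L^2}=o_P(1)$. The functions $\hat\varphi_u$, $u\in\mathcal U$, are bounded above and away from zero.

Define $\omega_k$ and $I_N$ as in Step 1, using the true $\varphi$. Put $G=Exx^T$ and $J_N=E(I_Nxx^T)$. We have $4\varphi(1/2\mid z)^2\le I_N(z)\le I(z)$. So the eigenvalues of $G$, $J_N$ and $J$ lie in a compact subset of $(0,\infty)$ that does not depend on $N$. Hölder's inequality gives $\|E(\hat Ixx^T)-J_N\|=o_P(1)$. When $s=p$, sample second moments of sub-Gaussian vectors have operator norm error $O_P\{(p/n)^{1/2}\}$. In both cases, therefore,
$$\|\hat G-G\|+\|\hat J-J_N\|=o_P(1).$$

*An expansion.* Let $u\in\mathcal U$. Let a bounded weight $\hat\omega(z)$ and a vector $\gamma$ with $\|\gamma-\beta(u)\|=O_P(r_n)$ be determined by earlier parts of the sample. Then, in Euclidean norm,
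$$E\big[\hat\omega x(u-1\{y\le x^T\gamma\})\big]=-E(\hat\omega\hat\varphi_uxx^T)\{\gamma-\beta(u)\}+o_P(r_n).\tag{5.8}$$
To see this, put $t=x^T\{\gamma-\beta(u)\}$. Then $u-F(x^T\gamma\mid z)=-t\bar f$, where $\bar f$ is the average of $f$ between $Q(u\mid z)$ and $Q(u\mid z)+t$. Equicontinuity gives $\|\bar f-\hat\varphi_u\|_{L^2}=o_P(1)$. The inner product of the remainder in (5.8) with any unit vector $v$ is at most
$$C\|v^Tx\|_{L^4}\|t\|_{L^4}\|\bar f-\hat\varphi_u\|_{L^2}=o_P(r_n).$$

*Interquantile differences.* Let $H_u=\beta(u)-\beta(\tau)$, which lies in $\mathbb R\times D\mathcal K$ by (2.2). Applying (5.8) at levels $u$ and $\tau$, with weights $1/\hat\varphi_u$ and $1/\hat\varphi_\tau$, gives
$$\bar\beta(u)-\bar\beta(\tau)=H_u+W_u+o_P(r_n).$$
Given parts 1 and 2, and outside an event of vanishing probability, $W_u$ is centered and $Cn^{-1/2}$-sub-Gaussian.

Let $\Pi$ be the projection in Step 3, and put $\delta=\Pi(H_u+W_u)-H_u$. Then $\delta\in\mathbb R\times2D\mathcal K$ and $\|\delta\|^2\le W_u^T\delta$. If $\|\delta\|\ge r$, the supremum of $W_u^Tv$ over $(\mathbb R\times2D\mathcal K)\cap r\mathbb B$ is therefore at least $r^2$. By the comparison theorem and Theorem 1, this has conditional probability at most
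$$C\,\frac{r+\log^2(e+r\sqrt p)}{r^2\sqrt n}.$$
Take $r=\epsilon r_n$ with $\epsilon>0$ fixed. The first term is $O(d^{-1/2})$. The second is $O\{\log^2(p/\sqrt n)/(p/\sqrt n)\}$ in case (a), and $O(\sqrt n\log^2p/d)$ in case (b). All of these tend to zero. Since $\Pi$ is 1-Lipschitz,
$$\|\hat H_u-H_u\|=o_P(r_n).\tag{5.9}$$

*Pooling.* By (5.9), every vector $\tilde\beta(\tau)+\hat H_{k/N}$ differs from $\beta(k/N)$ by the same vector $\tilde\beta(\tau)-\beta(\tau)$, up to $o_P(r_n)$. Summing (5.8) over $k$ gives
$$E(x\hat\Psi)=-J_N\{\tilde\beta(\tau)-\beta(\tau)\}+o_P(r_n).$$
Hence
$$\check\beta=\beta(\tau)+W+o_P(r_n),\qquad W=\hat J^{-1}(\mathbb E_4-E)\,x\hat\Psi.\tag{5.10}$$

Let $\Psi=\sum_k\omega_k(k/N-1\{U\le k/N\})$, where $U=F(y\mid z)$. The score $\hat\Psi$ is bounded, and $\|\hat\Psi-\Psi\|_{L^2}=o_P(1)$. As a function of $U$, $-\Psi$ is the derivative of the piecewise linear interpolant of $\varphi(\cdot\mid z)$, since the two have the same jumps and mean zero. Thus $E(\Psi^2\mid z)=I_N(z)$.

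It follows that $W$ is conditionally an average of $n_4$ independent, centered, $C$-sub-Gaussian vectors, with covariance $\hat\Gamma$ satisfying $\|\hat\Gamma-J_N^{-1}\|=o_P(1)$.

In case (a), $n_4\|W\|^2$ has conditional mean $\operatorname{tr}\hat\Gamma$. Its conditional variance is at most $Cp^2/n_4+2\operatorname{tr}\hat\Gamma^2=o_P(p^2)$. By (5.10),
$$n_4\|\check\beta-\beta(\tau)\|^2=\operatorname{tr}J_N^{-1}+o_P(p).\tag{5.11}$$

In case (b), let $T$ be the support of $b(\tau)$. Soft thresholding is 1-Lipschitz, so
$$\|\hat b-b(\tau)\|\le\lambda\sqrt s+\|W_T\|+\Big\{\sum_j(|W_j|-\lambda)_+^2\Big\}^{1/2}+o_P(r_n).$$
With probability tending to one, a second-order expansion of the cumulant function gives
$$Ee^{\nu W_j}\le\exp\{(1+\alpha)\hat\sigma^2\nu^2/(2n_4)\}\qquad(|\nu|\le cn_4).$$
Take $\nu=n_4\lambda/\{(1+\alpha)\hat\sigma^2\}$, which is $o(n)$ and satisfies $\nu^2\ge cn$. Since $t^2\le e^t$ for $t\ge0$,
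$$E(|W_j|-\lambda)_+^2\le2\nu^{-2}(s/p)^{1+\alpha}\le Cs/(np).$$
Also $E\|W_T\|^2\le Cs/n$, and $s/n=o(r_n^2)$. Therefore
$$\|\hat b-b(\tau)\|\le\lambda\sqrt s+o_P(r_n).\tag{5.12}$$

*Passing to the limit.* Piecewise linear interpolation is an orthogonal projection in $H_0^1$. As $N\to\infty$ it converges strongly to the identity, and hence uniformly on $\mathcal F$. So $\|J_N-J\|\to0$ uniformly. Since (5.11) and (5.12) hold uniformly for each fixed $(N,\alpha)$, a diagonal choice of $N\to\infty$ and $\alpha\to0$ gives the displays in (a) and (b).

For the optimality claim in (a), fix any law in the class and replace $y$ by $y+x^T\theta$. The shifted laws stay in the class, and their Fisher information is the same matrix $J$. Apply Lemma 4 with $\vartheta=B/\sqrt n$ and a large constant $B$.

For (c), omit Step 3 and use
$$\hat I=\frac{\hat\varphi_\tau^2}{\tau(1-\tau)},\qquad\hat\Psi=\frac{\hat\varphi_\tau\,(\tau-1\{y\le x^T\tilde\beta(\tau)\})}{\tau(1-\tau)} .$$
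Then (5.8) gives (5.10) directly, with $\|\hat\Gamma-J_\tau^{-1}\|=o_P(1)$. Apart from $p\to\infty$, the lower bounds on $p$ and $d$ were used only for (5.9), so the rest of the argument is unchanged. $\square$

**Proof of Theorem 4.** Fix a small $\epsilon'>0$. In (5.5) we have $i(0)=\int\{(\varphi_0\kappa)'\}^2$. The tent function on $[0,1]$ with peak $\varphi_0(\tau)$ at $\tau$ has squared derivative integrating to $1/v_\tau$. Move its feet slightly inwards, divide by $\varphi_0$, mollify and rescale. This produces $\kappa\in C_c^\infty(0,1)$ with $\kappa(\tau)=1$ and
$$0<i(0)\le(1+\epsilon')/v_\tau .$$
Choose $t_0$ so small that $\varphi_t\in\mathcal F_\eta$ for all $t$.

(a) and (b). Let $\theta\in[-\vartheta,\vartheta]^p$ with $\vartheta=B/\sqrt n$. Since $\|\theta\|^2\le B^2p/n\to0$,
$$\sup_\theta\|\mathcal I(\theta)-i(0)\,\mathrm{Id}\|\le C\sup_\theta\|i(z^T\theta)-i(0)\|_{L^2}\to0 .$$
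Lemma 4 therefore applies with $nV=p/\{i(0)+\pi^2/B^2+o(1)\}$, and $V/(p\vartheta^2)$ stays away from zero. Taking $B$ large and $\epsilon'$ small proves (b).

If $p=o(\sqrt n)$, then $|z^T\theta|\le LBp/\sqrt n\le t_0$ for large $n$. The same laws then satisfy (2.1), which proves (a).

(c) We adapt the spike prior argument for sparse normal means of Donoho, Johnstone, Hoch and Stern (1992). Form $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ coordinates. Independently in each block, set one uniformly chosen coordinate of $\theta$ equal to $\mu>0$, where
$$n\mu^2i(0)/2=(1-\epsilon')\log m.$$
All other coordinates are zero. Then $|z^T\theta|\le Ls\mu\to0$, so these laws eventually lie in $\mathcal P(\mathcal F_\eta,s)$.

Fix one block and condition on the others. Let $P_j$ be the law of the sample with the spike at $j$, and let $P_0$ be the law with this block set to zero. The score in (5.5) is bounded, and as $t\to0$ it converges uniformly in $y$ to its value $S_0(y)$ at $t=0$. The log-likelihood ratio of one observation is thus $l=\mu z_j\{S_0(y)+o(1)\}$, uniformly.

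It follows that $E_jl^2=\{1+o(1)\}\mu^2i(0)$. The identity $E_je^{-l}=1$ then gives $E_jl=\{1+o(1)\}\mu^2i(0)/2$. By Chebyshev's inequality, $P_j(dP_j/dP_0>m^{1-\epsilon'/2})\to0$ uniformly. Hence any data-dependent list $\mathcal J$ of at most $B$ positions satisfies
$$\frac1m\sum_jP_j(j\in\mathcal J)\le o(1)+Bm^{-\epsilon'/2}\to0.\tag{5.13}$$

Suppose the squared error of $\hat b$ on this block is at most $(1-\epsilon')\mu^2$. Its entry at the spike is then at least $\epsilon'\mu/2$, and at most $4/\epsilon'^2$ other entries of the block are that large. So the spike is among the $1+4/\epsilon'^2$ largest entries. By (5.13), this has probability $o(1)$.

The expected fraction of such blocks therefore tends to zero. Under the prior, $\|\hat b-\theta\|^2\ge(1-2\epsilon')s\mu^2$ with probability tending to one. Taking $\epsilon'$ small proves (c). $\square$
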